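\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\bm A}
\newcommand{\vb}{\bm b}
\newcommand{\vc}{\bm c}
\newcommand{\vd}{\bm d}
\newcommand{\vf}{\bm f}
\newcommand{\vh}{\bm h}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\x}{\widehat{\bm x}}
\newcommand{\T}{\mathcal T}

\title[Sparse affine phase retrieval from Fourier measurements]{Quadratic lower bounds for uniform sparse affine phase retrieval from Fourier measurements}
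\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Sun and Xu proved that $\ell_1$ minimization recovers all $k$-sparse signals from the magnitudes of $O(k\log(\e n/k))$ Gaussian affine measurements. We show that this rate does not extend to Fourier measurements. Take any $m$ distinct rows of the $n\times n$ discrete Fourier matrix (complex signals) or Walsh--Hadamard matrix (real signals), with entries of modulus one, and any bias of norm at most $\sqrt m$. For $5\le k\le n$, recovering all $k$-sparse signals of norm at most $R$ by $\ell_1$ minimization requires $m\gtrsim k+k^2R^2$. If $n$ is a power of two, every decoder requires $m\gtrsim k+k^2\min\{1,R^2\}$; for other $n$, the problem becomes exponentially ill-conditioned below this bound. Both bounds are attained up to a factor $O(\log^4 n)$, provided the resulting number of rows is at most $n$. The second is attained by a sequence of convex programs.
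\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}

In sparse affine phase retrieval one observes
\[
\vy=|\A\vx_0+\vb|+\vw,
\]
where $\vx_0\in\F^n$ is an unknown $k$-sparse signal, $\F\in\{\R,\C\}$, the matrix $\A\in\F^{m\times n}$ and the bias $\vb\in\F^m$ are known, and $\norm{\vw}_2\le\epsilon$. Huang, Sun and Xu \cite{HSX} studied the program
\begin{equation}\label{eq:l1}
\min_{\vx\in\F^n}\norm{\vx}_1\quad\text{s.t.}\quad\norm{|\A\vx+\vb|-\vy}_2\le\epsilon .
\end{equation}
They showed that if $\A$ is Gaussian, $m\gtrsim k\log(\e n/k)$ and $\vb$ satisfies mild size conditions, then with high probability the noiseless program recovers every $k$-sparse signal, whatever its norm.

The applications that motivate \cite{HSX} are holography and Fourier phase retrieval with side information. There the rows of $\A$ are Fourier vectors and $\vb$ is the spectrum of a reference. In linear compressed sensing, passing from Gaussian to Fourier rows costs only logarithmic factors. We ask whether the same is true here.
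\begin{itemize}
\item[] {\bf Question} 1: If the frequencies and the bias may be chosen freely, how many Fourier measurements does \eqref{eq:l1} need to recover all $k$-sparse signals of a given size?
\item[] {\bf Question} 2: Can another decoder succeed with fewer measurements?
\end{itemize}

\subsection{Related Works}

\subsubsection{Sparse phase retrieval}
Without a bias, $\ell_1$ minimization succeeds up to a global phase with $O(k\log(\e n/k))$ Gaussian measurements \cite{VX,XX21}, and it is instance optimal at the same rate \cite{XX25}. Li and Voroninski \cite{LV} proved a nearly quadratic lower bound for a family of semidefinite relaxations. That bound concerns those algorithms only, since far fewer Gaussian measurements determine the signal.

\subsubsection{Affine phase retrieval}
Gao, Sun, Wang and Xu \cite{GSWX} proved that $2k+1$ real or $4k+1$ complex generic affine measurements determine all $k$-sparse signals, and that $2k+1$ are necessary in the real case when $k<n$. Their lower bound uses pairs $\vv\pm\vu$ in which $\vv$ cancels the bias on some rows and $\A\vu$ vanishes on the others. Lemma \ref{le:cancel} below is a quantitative form of this idea. Yang, Hong and Wu \cite{YHW} gave an efficient decoder for specially designed sparse matrices with $O(k^2\log n)$ rows.

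\subsubsection{Fourier measurements}
With linear measurements, $O(k\log^4n)$ random Fourier rows suffice \cite{RV,FR}. Signals supported on subgroups are the classical extremal examples \cite{DS}, but in the linear problem they force only logarithmic losses \cite{CRT,BLLMR}. With complete oversampled magnitudes and a separated reference, holographic phase retrieval is a linear deconvolution \cite{Barm}. Without a reference, Ohlsson and Eldar \cite{OE} showed that $O(k^2)$ Fourier magnitudes suffice for uniqueness up to the trivial ambiguities, under conditions on the signal and the sampling. They treat the autocorrelation as a sparse unknown, as we do in our upper bounds. We also use the classical ambiguity obtained by reflecting a zero of a polynomial in the unit circle \cite{Walther,BP}. We know of no earlier lower bound for the affine Fourier problem that is quadratic in $k$.

\subsection{Our contributions}

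Let $\bm F_n$ be the discrete Fourier matrix $(\e^{2\pi\iu\nu t/n})_{\nu,t=0}^{n-1}$ if $\F=\C$. If $\F=\R$, let $n$ be a power of two and let $\bm F_n$ be the Walsh--Hadamard matrix with entries $\pm1$. A \emph{design} is a pair $(\A,\vb)$ in which $\A$ consists of $m$ distinct rows of $\bm F_n$ and $\norm{\vb}_2\le\sqrt m$. Put
\[
\Sigma_{k,R}:=\{\vx\in\F^n:\norm{\vx}_0\le k,\ \norm{\vx}_2\le R\}.
\]
Since $\vx$ and $\vb$ can be rescaled together, the bound on $\vb$ is only a normalization, and $R$ measures the signal against the reference. Our main result answers both questions up to logarithmic factors.

\begin{thm}\label{th:main}
There are absolute constants $c,C>0$ such that the following hold for $5\le k\le n$ and $R>0$.
\begin{enumerate}
\item[(i)] Put $m_1:=k+k^2R^2$. If for a design every $\vx_0\in\Sigma_{k,R}$ is the unique solution to \eqref{eq:l1} with $\vy=|\A\vx_0+\vb|$ and $\epsilon=0$, then $m\ge cm_1$. Such a design exists with $m\le Cm_1\log^4n$, provided this number is at most $n$.
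\item[(ii)] Put $m_0:=k+k^2\min\{1,R^2\}$. If $n$ is a power of two and for a design the map $\vx\mapsto|\A\vx+\vb|$ is injective on $\Sigma_{k,R}$, then $m\ge cm_0$. Whether or not $n$ is a power of two, an injective design exists with $m\le Cm_0\log^4n$, provided this number is at most $n$.
\end{enumerate}
\end{thm}

Thus order $k^2$ measurements are needed when the signal and the reference have comparable strength. The program \eqref{eq:l1} attains a rate nearly linear in $k$ only if the reference is about $\sqrt k$ times stronger than the signal. For large $R$ it is not even optimal among decoders: it loses a factor $R^2$, up to logarithms. We next state the results behind Theorem \ref{th:main}.

\subsubsection{Real case}

\begin{thm}\label{th:real}
Let $\F=\R$, $4\le k\le n$ and $R>0$, and let $(\A,\vb)$ be any design.
\begin{enumerate}
\item[(i)] If $m\le k^2R^2/256$, there is $\vx_0\in\Sigma_{k,R}$ such that every solution $\x$ to \eqref{eq:l1}, with $\vy=|\A\vx_0+\vb|$ and any $\epsilon\ge0$, obeys $\norm{\x-\vx_0}_2\ge R/4$.
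\item[(ii)] If $m\le k^2\min\{1,R^2\}/80$, there are $\vx,\vx'\in\Sigma_{k,R}$ with $\norm{\vx-\vx'}_2=R$ and $|\A\vx+\vb|=|\A\vx'+\vb|$.
\end{enumerate}
Part (ii) also holds for $\F=\C$ when $n$ is a power of two.
\end{thm}

\subsubsection{Complex case}

Here we allow every $n$, and also frequencies off the grid. We assume that
\begin{equation}\label{eq:riesz}
\A=\bigl(\e^{2\pi\iu t\omega_j}\bigr)_{j\in[m],\,0\le t<n},\qquad \A\A^*\succeq\gamma n\bm I,
\end{equation}
where $\omega_j\in\R/\Z$ and $0<\gamma\le1$. Distinct rows of $\bm F_n$ satisfy \eqref{eq:riesz} with $\gamma=1$.

\begin{thm}\label{th:complex}
Let $\F=\C$, $5\le k\le n$ and $R>0$. Assume \eqref{eq:riesz} and $\norm{\vb}_2\le\sqrt m$.
\begin{enumerate}
\item[(i)] If $m\le\gamma k^2R^2/1024$, there is $\vx_0\in\Sigma_{k,R}$ such that every solution $\x$ to \eqref{eq:l1}, with $\vy=|\A\vx_0+\vb|$ and any $\epsilon\ge0$, obeys $\norm{\x-\vx_0}_2\ge R/5$.
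\item[(ii)] If $p\ge1$ is an integer and $m\le\gamma k^2\min\{1,R^2\}/(320p)$, there are $\vx,\vx'\in\Sigma_{k,R}$ with $\norm{\vx-\vx'}_2=R$ and
\[
\norm{|\A\vx+\vb|-|\A\vx'+\vb|}_2\le 2^{1-p}\sqrt m\,R .
\]
\end{enumerate}
\end{thm}

Suppose that a decoder has error at most $K\norm{\vw}_2/\sqrt m$ for all signals in $\Sigma_{k,R}$ and all noise vectors, where $K\ge1$. Taking $p=\lfloor\log_2K\rfloor+2$ in part (ii) gives
\[
m>\frac{\gamma k^2\min\{1,R^2\}}{320\,(2+\log_2K)} .
\]

In holography the signal is usually padded with zeros, so that the frequencies lie on a finer grid. The next theorem shows that Theorem \ref{th:complex} covers random subsampling of such a grid, for all references simultaneously.

\begin{thm}\label{th:over}
For every integer $q\ge1$ and every $\eta\in(0,1)$ there are constants $\gamma,C>0$ with the following property. If $m\le n^{1-\eta}$ and $\{\omega_1,\dots,\omega_m\}$ is a uniformly random $m$-element subset of $\{\nu/(qn):0\le\nu<qn\}$, then \eqref{eq:riesz} holds with probability at least $1-C/n$.
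\end{thm}

\subsubsection{Upper bounds}

For the upper bounds, a bias taking at most four values is enough. Assigning four reference phases to different detectors is an idea from parallel phase-shifting holography \cite{ASK}.

\begin{defn}\label{de:block}
Let $4\mid m$, and let $b_j=\iu^j$ if $\F=\C$ and $b_j=(-1)^j$ if $\F=\R$. Let $\A^{(\kappa)}$ consist of the rows of $\A$ with $j\equiv\kappa\pmod 4$. We call the design $(\A,\vb)$ a \emph{four-block design of order $s$} if
\[
\frac12\norm{\vu}_2^2\le\frac4m\norm{\A^{(\kappa)}\vu}_2^2\le\frac32\norm{\vu}_2^2
\]
for $\kappa=0,1,2,3$ and all $2s$-sparse $\vu\in\F^n$.
\end{defn}

By Lemma \ref{le:rip}, rows drawn at random without replacement give such a design with probability at least $1-1/n$, provided $4\mid m$ and $n\ge m\ge Cs\log^4n$.

\begin{thm}\label{th:upper}
There is an absolute constant $C_1$ such that the following hold for every four-block design of order $s$, every $k\ge1$ and every $L>0$. Let $\norm{\vx_0}_1\le L$ and $\vy=|\A\vx_0+\vb|+\vw$ with $\norm{\vw}_2\le\epsilon$.
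\begin{enumerate}
\item[(i)] If $s\ge C_1k(1+L)^2$, every solution $\x$ to \eqref{eq:l1} obeys
\[
\norm{\x-\vx_0}_2\le\frac{\sigma_k(\vx_0)_1}{\sqrt k}+C_1(1+L)\frac{\epsilon}{\sqrt m}.
\]
\item[(ii)] If $s\ge C_1k\min\{k,(1+L)^2\}$ and $\vx_0$ is $k$-sparse, the iteration \eqref{eq:iter}, which uses $k,L,\epsilon$ and solves one basis pursuit problem per step, obeys
\[
\norm{\vx^{(i)}-\vx_0}_2\le2^{-i}\norm{\vx_0}_2+C_1(1+L)\frac{\epsilon}{\sqrt m},\qquad i\ge0.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Like the guarantees in \cite{HSX}, our results concern uniform recovery, and the signals in the lower bounds depend on $(\A,\vb)$. The factor $\log^4n$ comes only from the restricted isometry estimate in Lemma \ref{le:rip}; we do not determine the optimal logarithmic factors. Remarks \ref{re:arith} and \ref{re:twice} show that exact ambiguities need not exist for prime $n$, and that the quadratic bound for all decoders fails if rows may be repeated.
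\end{rem}

\subsection{Notations}
We write $[m]:=\{1,\dots,m\}$. Moduli and squares of vectors are taken entrywise, $\norm{\vx}_0$ counts nonzero entries, and $\sigma_k(\vx)_1$ is the $\ell_1$ distance from $\vx$ to the $k$-sparse vectors. For $J\subseteq[m]$, $\A_J$ and $\vb_J$ keep the rows indexed by $J$. The norm of a polynomial is the norm of its coefficient vector. We regard the rows of $\bm F_n$ as the characters of the group $G=\Z_n$ if $\F=\C$, and of $G=\Z_2^{\log_2n}$ if $\F=\R$. The symbol $\gtrsim$ hides an absolute constant.

\section{Proof of Theorem \ref{th:real}}

We begin with two lemmas that hold over both fields. The first turns an ambiguity of $|\A\vx|$ into a feasible point of the affine problem, and bounds the cost in $\ell_1$ norm.

\begin{lem}\label{le:allpass}
Assume that $\A\A^*\succeq\gamma n\bm I$. Let $\vx_0,\vx_1\in\F^n$ with $\norm{\vx_0}_0\le d$, and suppose that $(\A\vx_1)_j=g_j(\A\vx_0)_j$ for all $j$, where $g_j\in\F$ and $|g_j|=1$. Then every solution $\x$ to \eqref{eq:l1} with $\vy=|\A\vx_0+\vb|$ and $\epsilon\ge0$ obeys
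\[
\sqrt d\,\norm{\x-\vx_0}_2\ge\norm{\vx_0}_1-\norm{\vx_1}_1-\Bigl(\frac1\gamma\sum_{j=1}^m|g_j-1|^2|b_j|^2\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
Put $f_j:=(g_j-1)b_j$ and $\vh:=\A^*(\A\A^*)^{-1}\vf$. Then $\A\vh=\vf$ and
\[
\norm{\vh}_1\le\sqrt n\,\norm{\vh}_2\le\gamma^{-1/2}\norm{\vf}_2 .
\]
Since $(\A(\vx_1+\vh)+\vb)_j=g_j(\A\vx_0+\vb)_j$, the vector $\vx_1+\vh$ is feasible. Hence $\norm{\x}_1\le\norm{\vx_1}_1+\gamma^{-1/2}\norm{\vf}_2$. If $T$ is the support of $\vx_0$, then
\[
\sqrt d\,\norm{\x-\vx_0}_2\ge\norm{(\x-\vx_0)_T}_1\ge\norm{\vx_0}_1-\norm{\x}_1,
\]
and the lemma follows.
\end{proof}

The second lemma says that a sparse signal can cancel the bias on about $k$ rows. Those rows then cannot distinguish a perturbation $\vu$ from $-\vu$.

\begin{lem}\label{le:cancel}
Assume that $\A\A^*\succeq\gamma n\bm I$ with $0<\gamma\le1$, and let $k\le n$. Let $J\subseteq[m]$ satisfy
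\begin{equation}\label{eq:J}
|J|+\norm{\vb_J}_2^2\le\gamma k\min\{1,R^2\}/10,
\end{equation}
and let $\vu\in\F^n$ satisfy $\norm{\vu}_0\le k/2$ and $\norm{\vu}_2=R/2$. Then there are $\vx,\vx'\in\Sigma_{k,R}$ with $\norm{\vx-\vx'}_2=R$ and
\[
\norm{|\A\vx+\vb|-|\A\vx'+\vb|}_2\le2\norm{\A_{J^c}\vu}_2 .
\]
\end{lem}

\begin{proof}
If $J=\emptyset$, put $\vv:=0$. Otherwise $1\le|J|\le k/10\le\lfloor k/2\rfloor$ and $\A_J\A_J^*\succeq\gamma n\bm I$. Lemma \ref{le:interp} gives a $\lfloor k/2\rfloor$-sparse vector $\vv$ with $\A_J\vv=-\vb_J$ and
\[
\norm{\vv}_2^2\le\frac{\norm{\vb_J}_2^2}{\gamma(\lfloor k/2\rfloor-|J|+1)}\le\frac{kR^2/10}{2k/5}=\frac{R^2}4 .
\]
Put $\vx:=\vv+\vu$ and $\vx':=\vv-\vu$. Both belong to $\Sigma_{k,R}$. For $j\in J$ both magnitudes equal $|(\A\vu)_j|$, and for $j\notin J$ they differ by at most $2|(\A\vu)_j|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:real}]
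Let $\chi_1,\dots,\chi_m$ be the rows of $\A$. They are orthogonal, so both lemmas apply with $\gamma=1$. Since $n$ is a power of two, $G$ has a subgroup $H$ of order $d$ for every power of two $d\le n$. As $\psi$ runs over the $d$ characters of $H$, the sets
\[
J_\psi:=\{j\in[m]:\chi_j|_H=\psi\}
\]
partition $[m]$. Extend $\psi$ by zero outside $H$. Orthogonality of characters gives
\begin{equation}\label{eq:comb}
(\A\overline\psi)_j=d\quad(j\in J_\psi),\qquad(\A\overline\psi)_j=0\quad(j\notin J_\psi).
\end{equation}

{\bf Part (i).} Here the characters are real. Choose $d\in(k/2,k]$, so that $d\ge4$, and choose $\psi$ for which $J:=J_\psi$ satisfies $\norm{\vb_J}_2^2\le m/d$. Let $H_0\subset H$ have $d/4$ elements, put $\alpha:=R/\sqrt d$, and set
\[
\vx_1:=2\alpha\,\psi\bm 1_{H_0},\qquad\vx_0:=\vx_1-\alpha\psi .
\]
The vector $\vx_0$ has $d$ nonzero entries, all of modulus $\alpha$. Thus $\vx_0\in\Sigma_{k,R}$, $\norm{\vx_0}_1=R\sqrt d$ and $\norm{\vx_1}_1=R\sqrt d/2$.

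By \eqref{eq:comb}, $(\A\vx_1)_j=(\A\vx_0)_j$ for $j\notin J$, while $(\A\vx_1)_j=\alpha d/2=-(\A\vx_0)_j$ for $j\in J$. Apply Lemma \ref{le:allpass} with $g_j=-1$ on $J$ and $g_j=1$ elsewhere. Since $\sqrt m\le kR/16\le dR/8$, we obtain
\[
\sqrt d\,\norm{\x-\vx_0}_2\ge\frac{R\sqrt d}2-2\sqrt{\frac md}\ge\frac{R\sqrt d}4 .
\]

{\bf Part (ii).} This argument works over both fields. Choose $d\in(k/4,k/2]$. By averaging, some $J:=J_\psi$ satisfies
\[
|J|+\norm{\vb_J}_2^2\le\frac{2m}d\le\frac{8m}k\le\frac{k\min\{1,R^2\}}{10}.
\]
The vector $\vu:=R\overline\psi/(2\sqrt d)$ has norm $R/2$, and $\A_{J^c}\vu=0$ by \eqref{eq:comb}. Lemma \ref{le:cancel} completes the proof.
\end{proof}

\begin{rem}\label{re:arith}
Let $\F=\C$, and suppose that $\norm{\A\vu}_0\ge4k+1$ for every nonzero $2k$-sparse $\vu$. Then almost every $\vb$ makes the measurements injective on all $k$-sparse signals, by a dimension count as in \cite{GSWX}. Indeed, the pairs of distinct $k$-sparse signals form a set of real dimension $4k$. For each pair, equality of the measurements confines at least $4k+1$ entries of $\vb$ to real lines. The bad biases therefore form a semialgebraic set of dimension less than $2m$.

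The first $2k(4k+1)$ rows of $\bm F_n$ have this property, if $n$ is at least that number, because no $2k$ consecutive entries of $\bm F_n\vu$ vanish. Hence, for $k\ge4$ and $n\ge8k^2+2k$ a power of two, the least number of rows for which some bias determines all $k$-sparse signals lies between $k^2/80$ and $8k^2+2k$.

If $n\ge6k$ is prime, all minors of $\bm F_n$ are nonzero \cite{Tao}, so any $6k$ rows have the property. The approximate equality in Theorem \ref{th:complex}(ii) therefore cannot be made exact in general.
\end{rem}

\section{Proof of Theorem \ref{th:complex} and Theorem \ref{th:over}}

In this section we identify a polynomial $P$ of degree less than $n$ with its coefficient vector. The matrix in \eqref{eq:riesz} then maps $P$ to its values at the points $z_j:=\e^{2\pi\iu\omega_j}$. For positive integers $\ell,p$ we use the polynomial
\[
U_{\ell,p}(z):=\Bigl(\frac{1+z+\dots+z^{\ell-1}}{\ell}\Bigr)^p .
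\]
It has degree less than $p\ell$ and its coefficients sum to one. The Cauchy--Schwarz inequality and the bound $|\sin\pi\xi|\ge2|\xi|$ give
\begin{equation}\label{eq:U}
\norm{U_{\ell,p}}_2^2\ge\frac1{p\ell},\qquad|U_{\ell,p}(\e^{2\pi\iu\xi})|\le\min\bigl\{1,(2\ell|\xi|)^{-p}\bigr\}\quad(|\xi|\le1/2).
\end{equation}

\subsection{Proof of Theorem \ref{th:complex}}

\begin{proof}
{\bf Part (i).} We construct two polynomials that have the same modulus on the unit circle and different $\ell_1$ norms, and whose quotient is close to $1$ outside a short arc. Put $r:=\lfloor k/5\rfloor\ge k/9$, $\ell:=4r$ and $\rho:=1-1/\ell$, so that $\rho^\ell\le1/\e$. Define
\[
W(z):=\sum_{t=0}^{r-1}z^t,\qquad S(z):=\sum_{t=0}^{\ell-1}(\rho z)^t,
\]
and
\[
P(z):=(\rho-z)S(z)W(z),\qquad Q(z):=(1-\rho z)S(z)W(z)=(1-\rho^\ell z^\ell)W(z).
\]
Both $P$ and $Q$ have degree $5r-1<k$. We have $Q=gP$, where $g(z):=(1-\rho z)/(\rho-z)$ has modulus one on the unit circle. By Parseval's identity and the last formula for $Q$,
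\begin{equation}\label{eq:PQ}
\norm P_2^2=\norm Q_2^2=r(1+\rho^{2\ell})\le1.14\,r,\qquad\norm Q_1=r(1+\rho^\ell).
\end{equation}

We next bound $\norm P_1$ from below. Observe that
\[
(\rho-z)S(z)=\rho-(1-\rho^2)\sum_{t=1}^{\ell-1}\rho^{t-1}z^t-\rho^{\ell-1}z^\ell .
\]
For $0\le t<r$, the coefficient $P_t$ is the sum of the first $t+1$ coefficients of this polynomial. Hence $P_t\ge\rho-2t(1-\rho)=1-(2t+1)/\ell$, and
\[
\sum_{t<r}P_t\ge r-\frac{r^2}\ell=\frac{3r}4 .
\]
Since $P(1)=-r(1-\rho^\ell)$, it follows that
\[
\norm P_1\ge\sum_{t<r}P_t-\sum_{t\ge r}P_t=2\sum_{t<r}P_t-P(1)\ge\frac{3r}2+r(1-\rho^\ell).
\]
Together with \eqref{eq:PQ}, this gives
\begin{equation}\label{eq:gain}
\frac{\norm P_1-\norm Q_1}{\norm P_2}\ge\frac{(3/2-2/\e)\,r}{\sqrt{1.14\,r}}\ge0.7\sqrt r .
\end{equation}

On the unit circle $\overline g=(\rho-z)/(1-\rho z)$. This function is analytic in the closed disc, so its mean is $\rho$. Therefore
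\[
\int_0^1|g(\e^{2\pi\iu\xi})-1|^2\,\mathrm d\xi=2-2\rho=\frac1{2r}.
\]
By averaging, there is $\zeta$ with $|\zeta|=1$ such that $g_j:=g(\zeta z_j)$ satisfy
\begin{equation}\label{eq:cost}
\frac1\gamma\sum_{j=1}^m|g_j-1|^2|b_j|^2\le\frac m{2\gamma r}\le\frac{81\,rR^2}{2048}\le0.04\,rR^2 .
\end{equation}
Let $\vx_0$ and $\vx_1$ be the coefficient vectors of $RP(\zeta z)/\norm P_2$ and $RQ(\zeta z)/\norm P_2$. Then $\vx_0\in\Sigma_{k,R}$ and $(\A\vx_1)_j=g_j(\A\vx_0)_j$. Lemma \ref{le:allpass} with $d=5r$, combined with \eqref{eq:gain} and \eqref{eq:cost}, yields
\[
\norm{\x-\vx_0}_2\ge\frac{(0.7-0.2)R\sqrt r}{\sqrt{5r}}\ge\frac R5 .
\]

{\bf Part (ii).} If $m<k$, the kernel of $\A$ contains a $k$-sparse vector $\vx$ of norm $R/2$, and we take $\vx'=-\vx$. So assume that $m\ge k$. Then $p\le k/320$, and $\ell:=\lfloor k/(2p)\rfloor$ satisfies $\ell\ge k/(4p)\ge2$.

Let $\theta$ be uniform on $\R/\Z$. Let $J$ be the set of $j$ for which $\omega_j$ is within distance $1/\ell$ of $\theta$, and let $\vu$ be the coefficient vector of
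\[
\frac R{2\norm{U_{\ell,p}}_2}\,U_{\ell,p}(\e^{-2\pi\iu\theta}z).
\]
Then $\norm{\vu}_0\le p\ell\le k/2$ and $\norm{\vu}_2=R/2$. Each $j$ belongs to $J$ with probability $2/\ell$, so
\[
\E\bigl(|J|+\norm{\vb_J}_2^2\bigr)\le\frac{4m}\ell .
\]
By \eqref{eq:U},
\[
\E\norm{\A_{J^c}\vu}_2^2\le m\cdot\frac{R^2p\ell}4\cdot2\int_{1/\ell}^\infty(2\ell\xi)^{-2p}\,\mathrm d\xi=\frac{p\,4^{-p}mR^2}{2(2p-1)}\le\frac{4^{-p}mR^2}2 .
\]
Divide each of these two nonnegative variables by the bound on its mean. The sum of the quotients has mean at most $2$, so for some $\theta$ we have both
\[
|J|+\norm{\vb_J}_2^2\le\frac{8m}\ell\le\frac{32pm}k\qquad\text{and}\qquad\norm{\A_{J^c}\vu}_2^2\le4^{-p}mR^2 .
\]
The first inequality and the assumption on $m$ imply \eqref{eq:J}. Lemma \ref{le:cancel} completes the proof.
\end{proof}

\begin{rem}
The proof uses only the inequality in \eqref{eq:riesz} and the form of the first $k$ columns of $\A$. It therefore applies, with $\gamma=1$, to distinct rows of a multidimensional Fourier matrix with one side length at least $k$. The conclusions are also unchanged if the signal is multiplied by one fixed unimodular mask, since this preserves supports and norms.
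\end{rem}

\subsection{Proof of Theorem \ref{th:over}}

\begin{proof}
Put $N:=qn$, $M:=\lceil2/\eta\rceil$, $p:=M+2$ and $\Lambda:=4(2q)^M(2pq)^p$. By enlarging $C$ we may assume that $n\ge4\Lambda$. Write $\omega_j=\nu_j/N$, and call $i\ne j$ a neighbor of $j$ if $\nu_i$ and $\nu_j$ are at distance at most $\Lambda$ in $\Z_N$. The probability that some index has at least $M$ neighbors is at most
\[
N(2\Lambda)^M(m/N)^{M+1}\le(2\Lambda)^Mm\,n^{-\eta M}\le(2\Lambda)^M/n .
\]
Assume from now on that this does not happen.

Put $\ell:=\lfloor n/(2p)\rfloor\ge n/(4p)$ and $d:=\lfloor n/(2\Lambda)\rfloor\ge n/(4\Lambda)$, and define
\[
\varphi_j(z):=U_{\ell,p}(z/z_j)\prod_{i\text{ a neighbor of }j}\frac{z^d-z_i^d}{z_j^d-z_i^d}.
\]
For $1\le r\le\Lambda$ we have $1/(4q\Lambda)\le dr/N\le1/2$, so every denominator has modulus at least $1/(q\Lambda)$. The degree of $\varphi_j$ is less than $p\ell+Md\le n$. By \eqref{eq:U}, if $\nu\in\Z_N$ is at distance $r$ from $\nu_j$, then
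\[
|\varphi_j(\e^{2\pi\iu\nu/N})|\le\beta_r:=(2q\Lambda)^M\min\{1,(2pq/r)^p\},
\]
where $\beta_0:=(2q\Lambda)^M$. The choices of $p$ and $\Lambda$ give
\[
2\sum_{r>\Lambda}\beta_r\le2(2q\Lambda)^M(2pq)^p\Lambda^{1-p}=\frac12 .
\]

Let $\bm\Phi\in\C^{n\times m}$ have columns $\varphi_1,\dots,\varphi_m$. The entry $(\A\bm\Phi)_{ij}=\varphi_j(z_i)$ equals $1$ if $i=j$ and $0$ if $i$ is a neighbor of $j$. Thus all absolute row and column sums of $\A\bm\Phi-\bm I$ are at most $1/2$, and Schur's test gives $\norm{\A\bm\Phi-\bm I}\le1/2$ in operator norm. Applying the same test to the $N\times m$ matrix of all grid values of the $\varphi_j$, and using Parseval's identity, we get
\[
\sqrt N\,\norm{\bm\Phi}\le K:=\beta_0+2\sum_{r\ge1}\beta_r .
\]
Hence $\norm{\vc}_2/2\le\norm{\bm\Phi^*\A^*\vc}_2\le Kn^{-1/2}\norm{\A^*\vc}_2$ for all $\vc\in\C^m$. This is \eqref{eq:riesz} with $\gamma=1/(4K^2)$, which depends only on $q$ and $\eta$.
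\end{proof}

\section{Proof of Theorem \ref{th:upper} and Theorem \ref{th:main}}

We first write the intensities as linear measurements of a longer vector. Let $*$ denote convolution on $G$, and put $\widetilde{\vx}(t):=\overline{\vx(-t)}$. Then $\A\widetilde{\vx}=\overline{\A\vx}$ and $\A(\vx*\widetilde{\vx})=|\A\vx|^2$. With $\bm D:=\operatorname{diag}(\vb)$, define
\[
\begin{aligned}
\bm\Psi&:=[\,\overline{\bm D}\A\ \ \A\ \ \bm D\A\,],&\T(\vx)&:=(\vx,\ \vx*\widetilde{\vx},\ \widetilde{\vx})&&\text{if }\F=\C,\\
\bm\Psi&:=[\,\bm D\A\ \ \A\,],&\T(\vx)&:=(2\vx,\ \vx*\widetilde{\vx})&&\text{if }\F=\R.
\end{aligned}
\]
In a four-block design $|b_j|=1$, so
\begin{equation}\label{eq:lift}
|\A\vx+\vb|^2=\bm 1+\bm\Psi\T(\vx).
\end{equation}
Let $\Pi$ extract the first block of a vector if $\F=\C$, and half of the first block if $\F=\R$. Then $\Pi\T(\vx)=\vx$ and $\norm\Pi\le1$. For $\vu=\vx-\vx'$ we have $\vx*\widetilde{\vx}-\vx'*\widetilde{\vx'}=\vu*\widetilde{\vx}+\vx'*\widetilde{\vu}$. Therefore
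\begin{equation}\label{eq:lip}
\norm{\T(\vx)-\T(\vx')}_1\le2(1+L)\norm{\vx-\vx'}_1\qquad\text{if }\norm{\vx}_1,\norm{\vx'}_1\le L .
\end{equation}

\begin{lem}\label{le:psi}
For a four-block design of order $s$, every $2s$-sparse vector $\vc$ satisfies
$\frac12\norm{\vc}_2^2\le\frac1m\norm{\bm\Psi\vc}_2^2\le\frac32\norm{\vc}_2^2$.
\end{lem}

\begin{proof}
If $\F=\C$, write $\vc=(\vc_1,\vc_2,\vc_3)$ and put $\vc^{(\kappa)}:=\iu^{-\kappa}\vc_1+\vc_2+\iu^\kappa\vc_3$. If $\F=\R$, write $\vc=(\vc_1,\vc_2)$ and put $\vc^{(\kappa)}:=(-1)^\kappa\vc_1+\vc_2$. Each $\vc^{(\kappa)}$ is $2s$-sparse, and
\[
\norm{\bm\Psi\vc}_2^2=\sum_{\kappa=0}^3\norm{\A^{(\kappa)}\vc^{(\kappa)}}_2^2,\qquad\sum_{\kappa=0}^3\norm{\vc^{(\kappa)}}_2^2=4\norm{\vc}_2^2 .
\]
Now apply Definition \ref{de:block} to each term.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

\begin{proof}
By Lemma \ref{le:psi}, Lemma \ref{le:bp} applies to $\bm\Psi$. Let $C_0\ge1$ be its constant, and take $C_1:=128C_0^2$.

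{\bf Part (i).} Put $\vu:=\x-\vx_0$ and $\vd:=\T(\x)-\T(\vx_0)$. Since $\vx_0$ is feasible, $\norm{\x}_1\le\norm{\vx_0}_1\le L$. If $T$ indexes the $k$ largest entries of $\vx_0$, this gives $\norm{\vu_{T^c}}_1\le\norm{\vu_T}_1+2\sigma_k(\vx_0)_1$, and so
\[
\norm{\vu}_1\le2\sqrt k\,\norm{\vu}_2+2\sigma_k(\vx_0)_1 .
\]
The vectors $|\A\x+\vb|$ and $|\A\vx_0+\vb|$ have entries at most $1+L$ and are at distance at most $2\epsilon$. By \eqref{eq:lift}, $\norm{\bm\Psi\vd}_2\le4(1+L)\epsilon$. Using \eqref{eq:nsp} and \eqref{eq:lip}, we obtain
\begin{align*}
\norm{\vu}_2\le\norm{\vd}_2
&\le\frac{2C_0(1+L)}{\sqrt s}\norm{\vu}_1+\frac{4C_0(1+L)\epsilon}{\sqrt m}\\
&\le\frac12\norm{\vu}_2+\frac{\sigma_k(\vx_0)_1}{2\sqrt k}+\frac{4C_0(1+L)\epsilon}{\sqrt m}.
\end{align*}
Rearranging proves (i).

{\bf Part (ii).} Replace each $y_j$ by the nearest point $y_j'$ of $[0,1+L]$, which does not increase the noise. Put $\vf:=(\vy')^2-\bm 1$ and $\tau:=2(1+L)\epsilon$. Then $\norm{\bm\Psi\T(\vx_0)-\vf}_2\le\tau$.

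Let $\mathcal H_k$ keep $k$ entries of largest modulus, and let $\mathcal P_L$ be the Euclidean projection onto the $\ell_1$ ball of radius $L$. Starting from $\vx^{(0)}:=0$, set
\begin{equation}\label{eq:iter}
\begin{aligned}
\vd^{(i)}&\in\operatorname*{argmin}_{\vd}\bigl\{\norm{\vd}_1:\norm{\bm\Psi\vd+\bm\Psi\T(\vx^{(i)})-\vf}_2\le\tau\bigr\},\\
\vx^{(i+1)}&:=\mathcal P_L\mathcal H_k\bigl(\vx^{(i)}+\Pi\vd^{(i)}\bigr).
\end{aligned}
\end{equation}
The projection does not enlarge supports, so every iterate is $k$-sparse and has $\ell_1$ norm at most $L$. The vector $\vd:=\T(\vx_0)-\T(\vx^{(i)})$ is feasible in \eqref{eq:iter}. We claim that
\begin{equation}\label{eq:claim}
C_0\,\sigma_s(\vd)_1/\sqrt s\le\norm{\vx^{(i)}-\vx_0}_2/4 .
\end{equation}
If $s\ge C_1k^2$, the left side is zero, because $\norm{\vd}_0\le2(k^2+2k)$. Otherwise $s\ge C_1k(1+L)^2$, and the claim follows from \eqref{eq:lip}, which gives $\norm{\vd}_1\le2(1+L)\sqrt{2k}\,\norm{\vx^{(i)}-\vx_0}_2$.

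Put $\vv:=\vx^{(i)}+\Pi\vd^{(i)}$, so that $\vv-\vx_0=\Pi(\vd^{(i)}-\vd)$. Since $\vx_0$ is $k$-sparse, $\norm{\mathcal H_k\vv-\vx_0}_2\le2\norm{\vv-\vx_0}_2$. The map $\mathcal P_L$ is nonexpansive and fixes $\vx_0$. Lemma \ref{le:bp} and \eqref{eq:claim} now give
\[
\norm{\vx^{(i+1)}-\vx_0}_2\le2\norm{\vd^{(i)}-\vd}_2\le\frac12\norm{\vx^{(i)}-\vx_0}_2+\frac{2C_0\tau}{\sqrt m}.
\]
Induction on $i$ proves (ii).
\end{proof}

\begin{rem}\label{re:twice}
Suppose that each row of a four-block design of order $2k$ is measured twice, with biases $b_j$ and $-b_j$. The difference of the two intensity vectors is $2\bm\Psi(\vx_0,0,\widetilde{\vx}_0)$ if $\F=\C$ and $2\bm\Psi(2\vx_0,0)$ if $\F=\R$. By Lemmas \ref{le:psi} and \ref{le:bp}, basis pursuit then recovers every $k$-sparse signal from noiseless data. Thus a second exposure lowers the number of measurements to $O(k\log^4n)$.
\end{rem}

\subsection{Proof of Theorem \ref{th:main}}

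\begin{proof}
If $m<k$, some nonzero vector of $\Sigma_{k,R}$ lies in the kernel of $\A$ and has the same measurements as $0$. Hence $m\ge k$ in both parts. The lower bound in (i) now follows from Theorems \ref{th:real}(i) and \ref{th:complex}(i), and the one in (ii) from Theorem \ref{th:real}(ii).

For the upper bounds put $L:=\sqrt k\,R$, so that $\norm{\vx}_1\le L$ on $\Sigma_{k,R}$. We have
\[
k(1+L)^2\le2m_1,\qquad k\min\{k,(1+L)^2\}\le2m_0 .
\]
Lemma \ref{le:rip} provides four-block designs of orders $\lceil2C_1m_1\rceil$ and $\lceil2C_1m_0\rceil$ with the stated numbers of rows. For the first design, Theorem \ref{th:upper}(i) with $\epsilon=0$ gives exact recovery. For the second, Theorem \ref{th:upper}(ii) shows that \eqref{eq:iter} converges to every signal in $\Sigma_{k,R}$ that produces the given data. There is therefore only one such signal.
\end{proof}

\appendix

\section{Supporting lemmas}

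The first lemma is a version, for one right-hand side, of the greedy column removal of de Hoog and Mattheij \cite{dHM} and Avron and Boutsidis \cite{AB}.

\begin{lem}\label{le:interp}
Let $\bm B\in\F^{M\times n}$ satisfy $\bm B\bm B^*\succeq\gamma n\bm I$ with $\gamma>0$, and let $1\le M\le K\le n$. For every $\vf\in\F^M$ there is a $K$-sparse $\vv\in\F^n$ with
\[
\bm B\vv=\vf,\qquad\norm{\vv}_2^2\le\frac{\norm{\vf}_2^2}{\gamma(K-M+1)} .
\]
\end{lem}

\begin{proof}
Let $\vc_t$ be the columns of $\bm B$. Suppose that $\bm G:=\sum_{t\in S}\vc_t\vc_t^*$ is invertible for a set $S$ of columns. Then $E(S):=\vf^*\bm G^{-1}\vf$ is the least squared norm of a solution supported on $S$. For $t\in S$ put
\[
\lambda_t:=1-\vc_t^*\bm G^{-1}\vc_t\ge0,\qquad\mu_t:=|\vc_t^*\bm G^{-1}\vf|^2 .
\]
We have $\sum_t\lambda_t=|S|-M$ and $\sum_t\mu_t=E(S)$. If $|S|>M$, some $t$ therefore satisfies $\lambda_t>0$ and $\mu_t/\lambda_t\le E(S)/(|S|-M)$. By the Sherman--Morrison formula, $\bm G-\vc_t\vc_t^*$ is invertible and
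\[
E(S\setminus\{t\})=E(S)+\frac{\mu_t}{\lambda_t}\le\frac{|S|-M+1}{|S|-M}\,E(S).
\]
Start with all $n$ columns, for which $E\le\norm{\vf}_2^2/(\gamma n)$, and remove columns until $K$ remain. The factors multiply to $(n-M+1)/(K-M+1)\le n/(K-M+1)$.
\end{proof}

\begin{lem}[{\cite[Theorem 6.12]{FR}}]\label{le:bp}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that $\frac12\norm{\vc}_2^2\le\frac1m\norm{\bm\Psi\vc}_2^2\le\frac32\norm{\vc}_2^2$ for all $2s$-sparse $\vc$, and that $\norm{\bm\Psi\vd-\vf}_2\le\tau$. Then every minimizer $\widehat{\vd}$ of $\norm{\vc}_1$ subject to $\norm{\bm\Psi\vc-\vf}_2\le\tau$ obeys
\[
\norm{\widehat{\vd}-\vd}_2\le C_0\frac{\sigma_s(\vd)_1}{\sqrt s}+C_0\frac\tau{\sqrt m}.
\]
\end{lem}

Taking $\vf=0$ and $\tau=\norm{\bm\Psi\vd}_2$, so that $\widehat{\vd}=0$, we obtain for every $\vd$ that
\begin{equation}\label{eq:nsp}
\norm{\vd}_2\le C_0\frac{\norm{\vd}_1}{\sqrt s}+C_0\frac{\norm{\bm\Psi\vd}_2}{\sqrt m}.
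\end{equation}

\begin{lem}\label{le:rip}
There is an absolute constant $C$ with the following property. Let $4\mid m$ and $n\ge m\ge Cs\log^4n$. Draw the rows of $\A$ from $\bm F_n$ uniformly without replacement, and let $\vb$ be as in Definition \ref{de:block}. Then $(\A,\vb)$ is a four-block design of order $s$ with probability at least $1-1/n$.
\end{lem}

\begin{proof}
For a list of $m/4$ rows, let $\delta$ be the restricted isometry constant of order $2s$ of the corresponding matrix, multiplied by $\sqrt{4/m}$ before the constant is computed. Always $\delta\le2s\le n$. If the rows are drawn independently and $C$ is large enough, then $\delta\le1/4$ with probability at least $1-n^{-\log^3n}$ by \cite[Theorem 12.31]{FR}. Thus
\[
\E(\delta-1/4)_+\le n^{1-\log^3n}.
\]
The quantity $(\delta-1/4)_+$ is a convex function of the sum of the rank-one matrices formed from the rows. The mean of a convex function of a sample sum does not increase when sampling with replacement is changed to sampling without replacement; see \cite[Theorem 4]{Hoeff}, and \cite{GN} for matrices. Each $\A^{(\kappa)}$ is a uniform sample without replacement. By Markov's inequality, all four blocks have $\delta\le1/2$ except with probability $16n^{1-\log^3n}$. This is at most $1/n$, since the hypothesis forces $n$ to be large when $C$ is large.
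\end{proof}

\end{document}
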